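# Branching Sampling Plans for the Markov Chain Simulation Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a Markov chain is known only through a simulator, which may be restarted from any state it has produced. We ask how calls to the simulator should be spent in estimating the stationary mean of a bounded function. For chains on a countably generated space whose average total variation distance from stationarity is $O(t^{-1-\gamma})$ for some $\gamma>0$, we find the least local asymptotic risk over all adaptive plans and all estimates. One plan attains it for every such chain, from almost every starting point. We then suppose instead that the space is divided into $m$ cells on which three local conditions hold. We give a plan that estimates the stationary distribution, with relative accuracy on each cell, at a cost polynomial in $m$, the local constants and the inverse accuracy. This result assumes neither reversibility nor a rate of convergence. Under the same conditions, plans made of separate runs from the starting point can need a number of calls exponential in $m$.

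*Key words and phrases:* Sampling plan, asymptotic efficiency, Poisson's equation, stratification, metastability.

## 1 Introduction

Let $P$ be a transition function on a measurable space $(\mathcal X,\mathcal B)$ with invariant probability measure $\pi$, and suppose that we wish to estimate $\pi f=\int f\,d\pi$ for a bounded measurable $f$. Write $\|\cdot\|$ for the total variation norm, and put $\tau_t(x)=\|P^t(x,\cdot)-\pi\|$. Athreya, Doss and Sethuraman (1992) showed that aperiodicity, together with a minorization on one accessible set, gives

$$\tau_t(x_0)\to0 \tag{1.1}$$

for $\pi$-almost every starting point $x_0$.

Their report raises two further matters. The first is that such conditions are easy to check but do not say how long to simulate, while conditions that give a rate are hard to check. The second is the choice of a sampling plan. They compare independent chains with one long chain, and conclude that for a single expectation one should average along the long chain. We show that the two matters are connected. Once the simulation is allowed to branch, the long run is generally not optimal, and local conditions can give polynomial error bounds even when the chain converges exponentially slowly.

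A *call* at $x$ returns a fresh observation from $P(x,\cdot)$. A *plan of cost $N$* makes at most $N$ calls. Each call is made at $x_0$ or at the output of an earlier call, chosen measurably on the basis of earlier outputs and auxiliary randomization. An *estimate* is any measurable function of this record. Neither the plan nor the estimate has any other access to $P$. We call a plan *unbranched* if each call either starts a new run at $x_0$ or extends an existing run from its current end.

For the first theorem we take $\mathcal B$ to be countably generated and assume that

$$\beta_t=\int\tau_t\,d\pi=O(t^{-1-\gamma})\quad\text{for some }\gamma>0. \tag{1.2}$$

This is weaker than geometric ergodicity, and it implies (1.1) for $\pi$-almost every $x_0$. The series $g=\sum_{t\ge0}P^t(f-\pi f)$ then converges in $L^1(\pi)$ and solves Poisson's equation

$$g-Pg=f-\pi f. \tag{1.3}$$

Let $\sigma(x)$ be the standard deviation of $g$ under $P(x,\cdot)$.

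A constant estimate is perfect for some chains, so optimality has to be judged over a neighborhood of $P$. Call a bounded measurable function $s(x,y)$ a *direction* if, with $D(x,dy)=s(x,y)P(x,dy)$,

$$D(x,\mathcal X)=0\ \text{ and }\int s(x,y)^2P(x,dy)\le1\ \text{ for all }x,\qquad \sum_{j\ge0}\sup_x\|DP^j(x,\cdot)\|<\infty .$$

Lemma 2 shows that for small $|\theta|$ the chain $P_\theta=P+\theta D$, started at $x_0$, converges to an invariant distribution $\pi_\theta$. The *local asymptotic risk* of estimates $\hat f_N$, based on plans of cost $N$, is

$$\mathcal R=\sup_s\ \sup_{c>0}\ \limsup_{N\to\infty}\ \sup_{|\theta|\le c/\sqrt N}E_\theta\min\{c,\ N(\hat f_N-\pi_\theta f)^2\}.$$

**Theorem 1** *Let $\mathcal B$ be countably generated and let $f$ be bounded and measurable.*

*(a) If $P$ satisfies (1.1) and (1.2), then every sequence of plans and estimates has $\mathcal R\ge(\int\sigma\,d\pi)^2$.*

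*(b) There is a sequence of plans and estimates, not depending on $P$, such that for every $P$ satisfying (1.1) and (1.2) we have $\mathcal R=(\int\sigma\,d\pi)^2$ and*

$$\sqrt N(\hat f_N-\pi f)\Rightarrow\mathcal N\Big(0,\Big(\int\sigma\,d\pi\Big)^2\Big). \tag{1.4}$$

The average along one run has asymptotic variance $\int\sigma^2d\pi$. This is strictly larger unless $\sigma$ is constant $\pi$-almost everywhere.

Theorem 1 does not say how large $N$ must be. Our second theorem is a finite-sample result, on an arbitrary measurable space. Let $A_1,\dots,A_m$ be a partition of $\mathcal X$ into nonempty measurable *cells*. Fix $K\ge2$, $B\ge1$ and an integer $n_0\ge1$, and put $\bar P=n_0^{-1}\sum_{t=1}^{n_0}P^t$. Draw an arrow from $i$ to $j$ if $\bar P(x,A_j)\ge1/K$ for all $x\in A_i$. Let $d(i,j)$ be the least number of arrows leading from $i$ to $j$, with $d(i,i)=0$. The conditions are

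$$P(x,\cdot)\le(1-1/K)\,\delta_x+K\bar P(x',\cdot)\quad\text{whenever }x,x'\text{ lie in the same cell}, \tag{1.5}$$

$$d(i,j)<\infty\quad\text{for all }i,j, \tag{1.6}$$

$$\sum_jP(x,A_j)K^{2d(i,j)}\le B^2\quad\text{for all }i\text{ and all }x\in A_i. \tag{1.7}$$

Condition (1.5) says that a move from $x$ can be imitated in a few steps from any other point of its cell. The term $\delta_x$ allows for rejections. Condition (1.6) is accessibility. Condition (1.7) restricts long jumps, and holds with $B=K$ if every move between cells follows an arrow. These conditions imply that $P$ has a unique invariant probability measure $\pi$. We measure errors in the norm

$$\|f\|_*=\sum_j\pi(A_j)\sup_{A_j}|f|\ \le\ \sup|f|.$$

**Theorem 2** *Let $0<\eta<1$. There is a plan, depending only on the partition and on $K,B,n_0,\eta$, whose cost is at most*

$$C\,m^7K^{10}n_0^3B^2\,\eta^{-2}\log^2(mK/\eta), \tag{1.8}$$

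*where $C$ is an absolute constant, and which has the following property. It returns a finitely supported probability measure $\hat\pi$ such that, for every $P$ satisfying (1.5)–(1.7) and every $x_0$,*

$$E\min\{1,\ |\hat\pi f-\pi f|\}\le\eta\quad\text{whenever }\|f\|_*\le1. \tag{1.9}$$

Taking $f$ to be an indicator shows that the law of a point drawn from $\hat\pi$ differs from $\pi$ by at most $\eta$ on every set. Taking $f=I_{A_j}/\pi(A_j)$ shows that each cell probability, however small, is estimated with small *relative* error.

Here are two classes of examples on the torus $(\mathbb R/\ell\mathbb Z)^p$, with $\ell$ a large integer and the $m=\ell^p$ unit cubes as cells.

First suppose that the chain stays put with probability at most $1-c$, and that the rest of $P(x,\cdot)$ has a density which is at most $1/c$, vanishes beyond distance 1 from $x$, and is at least $c$ within distance $1/2$. A bounded number of steps then gives a density bounded below on any fixed ball about $x$. So (1.5)–(1.7) hold with constants depending only on $c$ and $p$. This covers the Metropolis algorithm with uniform proposals on the unit ball and a Lipschitz log density.

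Next let $X_{t+1}=X_t+b(X_t)+Z_{t+1}$, with independent standard normal $Z_t$ and an arbitrary bounded measurable drift $b$. Before reduction modulo $\ell$, if $x$ and $x'$ share a cell, the density of $P(x,\cdot)$ is at most a constant times $e^{-|y-x'|^2/3}$. The density of $P^2(x',\cdot)$ is at least a constant times the same function. This gives (1.5) with $n_0=2$. For $K$ large enough, neighboring cubes are joined by arrows, and the normal tails give (1.7). The constants depend only on $p$ and $\sup|b|$. Here $\pi$ usually has no closed form.

In both classes the cost is polynomial in $\ell$ for fixed $p$, whatever barriers separate the modes.

Branching is essential. Consider two nearest-neighbor walks on $\{0,\dots,3k\}$, started at 0, in which a step out of range is suppressed. The first steps up with probability $1/3$ and down with probability $2/3$. The second interchanges these probabilities at states $i\ge k$. Both satisfy (1.5)–(1.7) with singleton cells, $n_0=1$ and $K=B=3$. The stationary mass of $\{i\ge k\}$ is at most $2^{-k}$ for the first walk and at least $1-2^{-k}$ for the second. An excursion from 0 reaches $k$ with probability at most $2^{-k}$. The records of an unbranched plan under the two walks can therefore be coupled to agree with probability at least $1-N2^{-k}$. Whatever estimate is used, such a plan needs order $2^k$ calls.

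The choice between one run and several was debated by Geyer (1992) and Gelman and Rubin (1992). Belloni and Chernozhukov (2009) bound the cost of both in terms of conductance. When the data must come from one run, the ergodic average is efficient; see Greenwood and Wefelmeyer (1995).

The work closest to Theorem 1 is that of Webber, Aristoff and Simpson (2020), and the constant $(\int\sigma\,d\pi)^2$ appears there. They show that it bounds the variance of weighted ensemble estimates from below, and that it can be approached by schemes built from the solution of Poisson's equation. Theorem 1 covers all plans and all estimates, and attains the bound without knowledge of the chain. Its proof uses the martingale control variates studied by Henderson and Glynn (2002), and Neyman allocation. The treatment of adaptive designs in the lower bound follows an idea found in Armstrong (2022).

The plan of Theorem 2 combines the weighted ensemble method of Huber and Kim (1996) with the reweighting step of nonequilibrium umbrella sampling; see Warmflash, Bhimalapuram and Dinner (2007) and Dinner et al. (2018). Earle and Mattingly (2021) prove convergence of an idealized iteration of this kind, which has no sampling error. Dinner et al. (2020) obtain polynomial bounds on asymptotic variance when a known density is stratified. For finite chains, the entrywise perturbation bounds of O'Cinneide (1993) and Thiede, Van Koten and Weare (2015) already show that slow mixing need not make $\pi$ sensitive to errors in $P$. Cheng and Weare (2024) prove a related result for rare events. To our knowledge, Theorem 2 is the first bound on the total simulation cost that holds on a general state space, requires neither reversibility nor the evaluation of densities, and does not involve the mixing time.

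Section 2 contains the proofs. Section 3 discusses the conditions, and the use of one output for many prior distributions.

## 2 Sampling Plans on General State Spaces

Both theorems are proved through Poisson's equation. In Section 2.1 we show that $\int\sigma\,d\pi$ is the greatest derivative of $\pi f$ along perturbations about which each call carries at most one unit of information. In Section 2.2 we attain the resulting bound by attaching one-step branches to a single run. In Section 2.3 we show that, under (1.5)–(1.7), the variation of $g$ near a cell is at most a constant divided by the mass of that cell. Section 2.4 deduces Theorem 2.

### 2.1 The Information Bound

In this section and the next we assume (1.1) and (1.2), and without loss of generality $\gamma<1$. For $u\in L^1(\pi)$ let $\sigma_u(x)$ be the standard deviation of $u$ under $P(x,\cdot)$.

**Lemma 1** *Let $F$ be bounded, let $G_n=\sum_{t<n}P^t(F-\pi F)$, and let $G$ be the limit of $G_n$ in $L^1(\pi)$. Then $\pi\sigma^2_{G-G_n}\to0$, and for the stationary chain*

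$$\pi\sigma_G^2=\sum_{k=-\infty}^{\infty}\operatorname{Cov}\big(F(X_0),F(X_{|k|})\big)<\infty. \tag{2.1}$$

**Proof** We may take $\pi F=0$. For bounded $u$, invariance gives

$$\pi\sigma_u^2=\pi[(u-Pu)(u+Pu)].$$

For $u=G_n-G_k$ the right side is at most $4\sup|F|\,\pi|G_n-G_k|$. Thus $G_n(X_1)-PG_n(X_0)$ is Cauchy in $L^2$. Its $L^1$ limit is $G(X_1)-PG(X_0)$, which proves the first assertion.

Now take $u=G_n$. Then $u-Pu=F-P^nF$ converges boundedly in measure to $F$, and $u+Pu\to2G-F$ in $L^1$. Hence $\pi\sigma_G^2=\pi[F(2G-F)]$, which is (2.1). ◇

**Lemma 2** *Let $s$ be a direction. For small $|\theta|$, the measures $P_\theta^t(x_0,\cdot)$ converge in total variation to a $P_\theta$-invariant probability measure $\pi_\theta$, and*

$$\pi_\theta f=\pi f+\theta\psi_s+O(\theta^2),\qquad\text{where }\psi_s=\pi Dg. \tag{2.2}$$

*Moreover, $\sup_s|\psi_s|=\pi\sigma$.*

**Proof** Put $\kappa=\sum_j\sup_x\|DP^j(x,\cdot)\|$. Take $|\theta|\kappa<1$ and $|\theta|\sup|s|<1$. By the contraction principle there is a finite signed measure $\pi_\theta$ with

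$$\pi_\theta=\pi+\theta\sum_{j\ge0}\pi_\theta DP^j. \tag{2.3}$$

The measures $\mu_t=P_\theta^t(x_0,\cdot)$ satisfy $\mu_t=P^t(x_0,\cdot)+\theta\sum_{j<t}\mu_{t-1-j}DP^j$. Subtracting (2.3), and using (1.1) and dominated convergence, we get

$$\limsup\|\mu_t-\pi_\theta\|\le|\theta|\kappa\limsup\|\mu_t-\pi_\theta\|.$$

So $\mu_t\to\pi_\theta$, and $\pi_\theta$ is an invariant probability measure. Equation (2.3) now gives $\|\pi_\theta-\pi\|\le|\theta|\kappa$, and substituting this back into (2.3) gives (2.2).

The Cauchy–Schwarz inequality gives $|\psi_s|\le\pi\sigma$. For the converse, let

$$C_c=\{y:\ \tau_t(y)\le c(1+t)^{-1-\gamma/2}\text{ for all }t\}.$$

By (1.2), $\sum_t(1+t)^{\gamma/2}\tau_t(y)$ is finite for almost every $y$. Since $\tau_t(y)$ is nonincreasing in $t$, the sets $C_c$ increase to a set of full measure as $c\to\infty$. The series defining $g$ converges uniformly and boundedly on $C_c$.

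Let $\bar g_c(x)$ be the mean of $g$ under $P(x,\cdot)$ conditioned on $C_c$, or 0 if $P(x,C_c)=0$. Put

$$\omega_c(x)^2=\int_{C_c}(g(y)-\bar g_c(x))^2P(x,dy),\qquad s_c(x,y)=\frac{I_{C_c}(y)\,(g(y)-\bar g_c(x))}{\omega_c(x)+1/c}.$$

This is a direction, the summability condition following from

$$DP^j(x,\cdot)=\int_{C_c}D(x,dy)\,(P^j(y,\cdot)-\pi).$$

Also $\psi_{s_c}=\pi[\omega_c^2/(\omega_c+1/c)]$. Since $\omega_c\to\sigma$ almost everywhere, Fatou's lemma completes the proof. ◇

**Proof of Theorem 1(a)** Fix a direction $s$ and put $J(x)=\int s(x,y)^2P(x,dy)$. By adding unused calls we may assume that exactly $N$ are made. Let the $k$th call be made at $x_k$ and return $Y_k$.

We enlarge the experiment so that every call carries exactly one unit of information. Adjoin a sign $\epsilon_k$ and put

$$S_k=s(x_k,Y_k)+\epsilon_k\sqrt{1-J(x_k)}.$$

Under $\theta$, given the past, let $(Y_k,\epsilon_k)$ have density $1+\theta S_k$ with respect to the product of $P(x_k,\cdot)$ and a fair sign. Then $Y_k$ has conditional law $P_\theta(x_k,\cdot)$, as required. The plan ignores the signs.

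At $\theta=0$ the $S_k$ are bounded martingale differences with conditional variance 1. Hence $N^{-1}\sum S_k^2\to1$ in probability. By the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1), $Z_N=N^{-1/2}\sum S_k$ converges in law to a standard normal $Z$. The log likelihood ratio of $\theta=u/\sqrt N$ against 0 is therefore

$$\sum_k\log(1+uS_k/\sqrt N)=uZ_N-u^2/2+o_P(1), \tag{2.4}$$

uniformly for bounded $u$.

The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that under (2.2) and (2.4), for all estimates and every $c_0>0$,

$$\sup_c\ \liminf_N\ \sup_{|\theta|\le c/\sqrt N}E_\theta\min\{c_0,\ N(\hat f_N-\pi_\theta f)^2\}\ge E\min\{c_0,\psi_s^2Z^2\}.$$

Let $c_0\to\infty$, take the supremum over $s$, and apply Lemma 2. ◇

### 2.2 A Plan That Attains the Bound

Fix a countable algebra generating $\mathcal B$. A *design* is a pair $(h,a)$ of simple functions over this algebra, where $h$ takes rational values and $a$ takes positive integer values. There are countably many designs.

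To use a design, we generate a run $X_1,\dots,X_n$ and make $a(X_t)$ additional calls at each $X_t$, with outputs $X_{t,i}$. The estimate is

$$\frac1n\sum_{t=1}^n\Big\{f(X_t)-h(X_t)+\frac1{a(X_t)}\sum_{i=1}^{a(X_t)}h(X_{t,i})\Big\}. \tag{2.5}$$

Associate with the design the quantities

$$c=1+\pi a,\qquad r=\pi\sigma^2_{g-h},\qquad v=\pi(\sigma_h^2/a),\qquad W=c(2r+v).$$

Here $c$ is the cost per step, $r$ is the variance due to the run, and $v$ is the variance due to the branches. Indeed, for $F=f+Ph-h$ the function $G$ of Lemma 1 is $g-h+\pi h$, so $r$ equals the series (2.1). The factor 2 in $W$ will force the run's contribution to be negligible.

**Lemma 3** *Every design has $W\ge(\pi\sigma)^2+cr$, and the infimum of $W$ over all designs is $(\pi\sigma)^2$.*

**Proof** Two applications of the Cauchy–Schwarz inequality give

$$c(r+v)\ge\big(\sqrt r+\sqrt{(\pi a)v}\big)^2\ge(\pi\sigma_{g-h}+\pi\sigma_h)^2\ge(\pi\sigma)^2 .$$

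For the second assertion, put $a^*=1+\lfloor k\sigma\rfloor$. Then

$$(1+\pi a^*)\,\pi(\sigma^2/a^*)\le(\pi\sigma)^2+2\pi\sigma/k .$$

Approximate $a^*$ in $L^1(\pi)$ by admissible functions $a$. Since $a\ge1$ and $\sigma^2$ is integrable, the left side changes arbitrarily little.

With $a$ fixed, we can make $r$ arbitrarily small. First replace $g$ by a bounded partial sum, using Lemma 1. Then approximate that sum in $L^2(\pi)$ by an admissible $h$, using $\pi\sigma_u^2\le\pi u^2$. As $|\sigma_h-\sigma|\le\sigma_{g-h}$, we also have $v\to\pi(\sigma^2/a)$. Finally let $k\to\infty$. ◇

**Proof of Theorem 1(b)** Enumerate the designs. For large $N$, the *candidates* are those among the first $\log N$ for which $|h|\le\log N$ and $a\le\log N$. Every design is eventually a candidate. Put $n_1=\lfloor\sqrt N\rfloor$ and $b=\lfloor N^{1/12}\rfloor$.

*The plan.* Start a pilot run at $x_0$ and discard $n_1$ steps. At each of the next $n_1$ states $X_t$ make two additional calls, with outputs $X_t'$ and $X_t''$. For each candidate put $U_t'=f(X_t)-h(X_t)+h(X_t')$, and define $U_t''$ likewise. With averages taken over $t\le n_1-b$, let

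$$\hat c=1+\operatorname{avg}a(X_t),\qquad \hat v=\operatorname{avg}\frac{(h(X_t')-h(X_t''))^2}{2a(X_t)},$$

$$\hat r=\sum_{|k|\le b}\Big\{\operatorname{avg}\big(U_t'U''_{t+|k|}\big)-\big(\operatorname{avg}f(X_t)\big)^2\Big\}.$$

Select the first candidate minimizing $\hat c(2\hat r+\hat v)$. Start a new run at $x_0$ and discard $n_1$ steps. Let $\hat f_N$ be (2.5), computed from this run with the selected design and

$$n=\lfloor(1-1/\log N)N/\hat c\rfloor .$$

If the $N$ calls are exhausted first, return 0.

*The selected design.* By (1.1), the joint law of the retained runs and their branches is within $o(1)$ in total variation of its law under stationary starts. We may therefore assume stationary starts when proving convergence in probability.

Given a run, its branches are independent. Hence bounded functions of two blocks of states and their branches, separated by $k\ge1$ steps, have covariance at most $\beta_k$ times the product of their bounds. Each pilot average thus has standard deviation $O(\sqrt{b/n_1}\,\log^2N)$. Also $E[U_t'U''_{t+k}]=E[F(X_t)F(X_{t+k})]$ and $\pi F=\pi f$. Consequently

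$$E|\hat r-r|=O\big((b^{3/2}n_1^{-1/2}+b^{-\gamma})\log^2N\big).$$

There are at most $\log N$ candidates. So all three estimates have error $O_P(N^{-\delta})$, uniformly over the candidates, for some $\delta>0$. By Lemma 3 the selected design has $W\to(\pi\sigma)^2$, and therefore

$$cr\to0,\qquad cv\to(\pi\sigma)^2\qquad\text{in probability.} \tag{2.6}$$

Furthermore $n\ge N/(3\log N)$ for large $N$, and $N/n=c(1+o_P(1))$. The total number of calls is

$$nc+O_P(\sqrt N\log N)=N-N/\log N+o_P(N/\log N),$$

so the budget suffices with probability tending to 1.

*The limit law.* When the budget suffices,

$$\sqrt N(\hat f_N-\pi f)=\frac{\sqrt N}n\sum_t(F(X_t)-\pi f)+\frac{\sqrt N}n\sum_t\sum_i\frac{h(X_{t,i})-Ph(X_t)}{a(X_t)}. \tag{2.7}$$

Given the pilot, and under a stationary start, the first term has second moment at most $(N/n)\{r+O(n^{-\gamma}\log^2N)\}$. By (2.6) this term is $o_P(1)$.

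The second term is a martingale in the order of the calls, stopped at call $N$. Its increments are uniformly $O(N^{-1/2}\log^2N)$. Its total conditional variance is

$$\frac N{n^2}\sum_t\frac{\sigma_h^2(X_t)}{a(X_t)}=(\pi\sigma)^2+o_P(1),$$

by Chebyshev's inequality and (2.6). The martingale central limit theorem gives (1.4).

Finally fix a direction $s$. The total conditional covariance of this martingale with $Z_N$ is

$$\frac1n\sum_tDh(X_t)=\pi Dh+o_P(1)=\psi_s+o_P(1),$$

because $|\pi Dh-\psi_s|\le\sqrt r$. Hence (2.7) and $Z_N$ are jointly asymptotically normal with covariance $\psi_s$.

Let $\sqrt N\theta_N\to u$. By (2.4) and Le Cam's third lemma, the limit law of (2.7) under $\theta_N$ is $\mathcal N(u\psi_s,(\pi\sigma)^2)$. By (2.2), centering at $\pi_{\theta_N}f$ removes the mean. This holds for every such sequence $\theta_N$, so a subsequence argument gives $\mathcal R=(\pi\sigma)^2$. ◇

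### 2.3 Local Bounds for Poisson's Equation

From now on we assume only (1.5)–(1.7).

**Lemma 4** *There is a unique invariant probability measure $\pi$. It satisfies $\pi(A_j)\ge K^{-d(i,j)}\pi(A_i)>0$ for all $i,j$. For every bounded $f$, equation (1.3) has a bounded solution valid at every point.*

**Proof** Fix $x\in A_1$ and let $\rho$ be the positive part of $P(x,\cdot)-(1-1/K)\delta_x$. Its mass is at least $1/K$. By (1.5), $\bar P(x',\cdot)\ge\rho/K$ for all $x'\in A_1$. By (1.6), the kernel $U=m^{-1}\sum_{k=1}^m\bar P^k$ then satisfies

$$U(y,\cdot)\ge m^{-1}K^{-m}\rho\quad\text{for every }y.$$

This is Doeblin's condition. So $U$ has a unique invariant probability measure $\pi$, to which its powers converge uniformly and geometrically. Since $\pi P$ is also $U$-invariant, $\pi P=\pi$. Any $P$-invariant measure is $U$-invariant, which gives uniqueness.

An arrow from $i$ to $j$ gives $\pi(A_j)\ge\pi(A_i)/K$, and the second assertion follows. Lastly, $I-U=(I-P)V$ for a polynomial $V$ in $P$, and we may take $g=V\sum_{k\ge0}U^k(f-\pi f)$. ◇

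The Doeblin constant above is exponentially small, and we make no quantitative use of it. We use instead the following stationary form of Tanaka's formula.

**Lemma 5** *Let $\|f\|_*\le1$ and let $g$ be a bounded solution of (1.3). For every real $z$,*

$$\int_{\{g\le z\}}\bar P(g-z)_+\,d\pi+\int_{\{g>z\}}\bar P(g-z)_-\,d\pi\le n_0. \tag{2.8}$$

**Proof** We have $\bar P(g-z)_-=\bar P(g-z)_+-(\bar Pg-z)$. By invariance, the left side of (2.8) therefore equals

$$\pi(g-z)_+-\int_{\{g>z\}}(\bar Pg-z)\,d\pi=\int_{\{g>z\}}(g-\bar Pg)\,d\pi .$$

Since $g-P^tg=\sum_{k<t}P^k(f-\pi f)$, the function $g-\bar Pg$ has mean zero and $L^1(\pi)$ norm at most $2n_0$. Its integral over any set is at most $n_0$. ◇

Put $H=4K^2n_0$.

**Lemma 6** *Let $f$ and $g$ be as in Lemma 5. For every $i$ and every probability measure $\nu$ on $A_i$,*

$$\sup_{A_i}g-\inf_{A_i}g\le\frac H{\pi(A_i)}, \tag{2.9}$$

$$\operatorname{Var}_{\nu P}(g)\le\Big(\frac{3HB}{\pi(A_i)}\Big)^2. \tag{2.10}$$

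**Proof** Write the infimum and supremum of $g$ on $A_i$ as $z-w$ and $z+w$. In proving (2.9) we may assume that $w>0$. Put $F_i=\sup_{A_i}|f-\pi f|$, so that $\pi(A_i)F_i\le2$. If $x,x'\in A_i$ and $g(x)>z$, then (1.3) and (1.5) give

$$g(x)-z\le F_i+(1-1/K)(g(x)-z)+K\bar P(g-z)_+(x').$$

Take the supremum over $x$, and argue in the same way with $-g$. For both choices of sign we obtain

$$w/K\le F_i+K\bar P(g-z)_\pm(x')\quad\text{for all }x'\in A_i .$$

Choose the plus sign where $g(x')\le z$ and the minus sign elsewhere, and integrate over $A_i$. By (2.8), $\pi(A_i)w/K\le2+Kn_0\le2Kn_0$. This is (2.9).

Next suppose that there is an arrow from $i$ to $j$. Taking $z=\sup_{A_i}g$ in (2.8) gives

$$\pi(A_i)K^{-1}\Big(\inf_{A_j}g-\sup_{A_i}g\Big)\le n_0,$$

and the same holds for $-g$. So the intervals spanned by $g$ on $A_i$ and on $A_j$ are at distance at most $H/\pi(A_i)$.

Now follow a shortest chain of arrows from $i$ to any $j$, of length $d=d(i,j)$. By Lemma 4, its $k$th cell has mass at least $K^{-k}\pi(A_i)$. Adding the oscillations and the gaps, we get for $x\in A_i$ and $y\in A_j$

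$$|g(y)-g(x)|\le\frac H{\pi(A_i)}\Big(\sum_{k\le d}K^k+\sum_{k<d}K^k\Big)\le\frac{3HK^d}{\pi(A_i)} .$$

Fix $x$, square, and integrate over $y$ with respect to $\nu P$. Condition (1.7) gives (2.10). ◇

In particular, $\int\sigma\,d\pi\le3mHB$ when $\|f\|_*\le1$. The factors $\pi(A_i)$ cancel in this integral, but they do not cancel in $\int\sigma^2d\pi$. This is why slow convergence harms the long run and need not harm a branching plan.

### 2.4 Proof of Theorem 2

Set

$$\lambda=\frac1{64mH},\qquad T=\Big\lceil\frac1\lambda\log\frac{64mK^2}\eta\Big\rceil,\qquad M=\Big\lceil\Big(\frac{96m^2K^2HB}\eta\Big)^2\Big\rceil,\qquad L=\Big\lceil\log\frac4\eta\Big\rceil .$$

Let $w_t=\lambda(1-\lambda)^t$ for $0\le t<T$, and let $w_T=(1-\lambda)^T$. These weights sum to 1.

*Finding the cells.* Beginning with $x_0$, retain the first state seen in each cell. From each retained state generate $\lceil K\log(4m^2/\eta)\rceil$ independent runs of length $n_0$. If there is an arrow from $i$ to $j$, each run from $A_i$ visits $A_j$ with probability at least $1/K$. By (1.6) and a union bound over arrows, all cells are found with probability at least $1-\eta/4$. If this fails, return $\delta_{x_0}$. In what follows we condition on a successful outcome.

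*One step.* Given a finitely supported probability measure $\mu$, form a new one, $\mu'$, as follows. For each cell with $\mu(A_j)>0$, draw $M$ independent points from $\mu(\cdot\mid A_j)$. Make one call at each point, and give each output the mass $\mu(A_j)/M$. This takes at most $mM$ calls, and $E[\mu'\mid\mu]=\mu P$.

*One round.* The input consists of finitely supported probability measures $\nu_i$ on $A_i$, for $i=1,\dots,m$.

1. For each $i$, start from $\mu_{i,0}=\nu_i$ and take $T$ steps, obtaining $\mu_{i,1},\dots,\mu_{i,T}$. Put $R_i=\sum_{t=0}^Tw_t\mu_{i,t}$.
2. Let $q$ be a stationary probability vector of the stochastic matrix $(R_i(A_j))$, chosen by a fixed measurable rule. Put $\hat\pi=\sum_iq_iR_i$. Then $\hat\pi(A_j)=q_j$.
3. Put $\nu_j^+=\hat\pi(\cdot\mid A_j)$ if $q_j>0$, and $\nu_j^+=\nu_j$ otherwise.

The first round takes the point masses at the retained states as input. Each later round takes the measures $\nu_j^+$ of the preceding one. The plan returns the $\hat\pi$ of round $L$. The rounds use at most $Lm^2TM$ calls, so the total cost is bounded by (1.8).

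**Lemma 7** *Let $f$ and $g$ be as in Lemma 5. In any round, put $\Lambda=\max_jq_j/\pi(A_j)$. Then*

$$|\hat\pi f-\pi f|\le\Lambda\Big\{2\lambda\sum_j\pi(A_j)\,|\nu_jg-\nu_j^+g|+\Xi(f)\Big\}, \tag{2.11}$$

*where $\Xi(f)\ge0$ has conditional expectation, given the input, at most $\zeta=\eta/(16m)$.*

**Proof** Write $\bar f=f-\pi f$ and $\Delta_{i,t}=\mu_{i,t+1}g-\mu_{i,t}Pg$. By (1.3),

$$\mu_{i,t}\bar f=\mu_{i,t}g-\mu_{i,t+1}g+\Delta_{i,t}.$$

Summation by parts gives $\sum_{t<T}(1-\lambda)^{t+1}(\mu_{i,t}-\mu_{i,t+1})=\nu_i-R_i$. Therefore

$$R_i\bar f=\frac\lambda{1-\lambda}(\nu_ig-R_ig)+\xi_i,\qquad\text{where }\ \xi_i=\sum_{t<T}w_t\Delta_{i,t}+w_T\,\mu_{i,T}\bar f .$$

Multiply by $q_i$ and sum. Since $\sum_iq_iR_i=\sum_jq_j\nu_j^+$, we obtain (2.11) with $\Xi(f)=\sum_i\pi(A_i)|\xi_i|$.

It remains to bound the expectation. Put $\mu=\sum_i\pi(A_i)\nu_i$. Integrate (1.5) with $x\sim\nu_i$ and $x'\sim\pi(\cdot\mid A_i)$, multiply by $\pi(A_i)$, and sum. This gives $\mu P\le(1-1/K)\mu+K\pi$. By induction,

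$$\mu P^t\le(1-1/K)^t\mu+K^2\{1-(1-1/K)^t\}\pi .$$

Since $\mu$ and $\pi$ give the same mass to each cell,

$$\sum_i\pi(A_i)\,E\mu_{i,t}(A_j)=\mu P^t(A_j)\le K^2\pi(A_j). \tag{2.12}$$

Given the past, $\Delta_{i,t}$ is a sum of independent centered terms. By (2.10),

$$E|\Delta_{i,t}|\le\frac{3HB}{\sqrt M}\,E\Big\{\sum_j\frac{\mu_{i,t}(A_j)^2}{\pi(A_j)^2}\Big\}^{1/2}\le\frac{3HB}{\sqrt M}\sum_j\frac{E\mu_{i,t}(A_j)}{\pi(A_j)} .$$

Using (2.12) and $\|\bar f\|_*\le2$, we conclude that

$$E\,\Xi(f)\le\frac{3mK^2HB}{\sqrt M}+2K^2(1-\lambda)^T\le\frac\eta{32m}+\frac\eta{32m}=\zeta. \qquad ◇$$

**Completion of the proof of Theorem 2** We first control $\Lambda$. Put $f_j=I_{A_j}/\pi(A_j)$, so that $\|f_j\|_*=\pi f_j=1$. By (2.9), the first term in braces in (2.11) never exceeds $2\lambda mH=1/32$. Applying (2.11) to each $f_j$ gives

$$\Lambda-1\le\Lambda\Big\{\frac1{32}+\max_j\Xi(f_j)\Big\}.$$

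Thus $\Lambda\le2$ unless some $\Xi(f_j)$ exceeds $1/4$. By Markov's inequality,

$$\Pr(\Lambda>2)\le4m\zeta. \tag{2.13}$$

For the output of round $l$, define

$$e_l=\sup_{\|f\|_*\le1}E\min\{1,|\hat\pi f-\pi f|\},\qquad e_l'=\max_j\sup_\phi E\,|\nu_j^+\phi-\pi(\phi\mid A_j)|,$$

where $\phi$ ranges over measurable functions with oscillation at most 1 on $A_j$. Define $e_0'$ in the same way from the initial input, and set $e_0=1$.

We claim that $e_l'\le2e_l$. This is clear for $l=0$. For $l\ge1$, center $\phi$ so that $\pi(\phi\mid A_j)=0$. Then $|\phi|\le1$ on $A_j$, $\pi(\phi f_j)=0$ and $\|\phi f_j\|_*\le1$. The identity $\hat\pi(\phi f_j)=(\nu_j^+\phi)(\hat\pi f_j)$ holds even if $q_j=0$. Together with $|\nu_j^+\phi|\le1$, it gives

$$|\nu_j^+\phi|\le\min\{1,|\hat\pi(\phi f_j)|\}+\min\{1,|\hat\pi f_j-1|\}.$$

Taking expectations proves the claim.

Now use (2.11) on the event $\{\Lambda\le2\}$ and (2.13) on its complement. By (2.9), the nonrandom function $\pi(A_j)g/H$ has oscillation at most 1 on $A_j$. Hence

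$$e_l\le4m\zeta+2\Big\{\frac{e'_{l-1}+e'_l}{32}+\zeta\Big\}\le6m\zeta+\frac{e_{l-1}+e_l}8 .$$

It follows that $e_l\le e_{l-1}/7+48m\zeta/7$, and so

$$e_L\le7^{-L}+8m\zeta\le\frac\eta4+\frac\eta2 .$$

Adding the probability of failing to find a cell, which is at most $\eta/4$, gives (1.9). ◇

## 3 Remarks on the Conditions and on the Use of the Output

**Remark 1** Condition (1.7) cannot be omitted, and (1.5) cannot be weakened to a minorization on each cell. In either case every plan may need exponentially many calls.

Take the nearest-neighbor walk on $\{0,\dots,3k\}$ that steps up with probability $1/3$ from states below $2k$ and with probability $2/3$ from the others. The set $S=\{i\ge2k\}$ has stationary mass $O(2^{-k})$. Modify the walk so that from 0 it jumps to $3k$ with probability $0.9^k$. Between visits to 0, the expected time outside $S$ is $O(k)$, while the expected time in $S$ is now at least a constant times $0.9^k2^k$. So the mass of $S$ tends to 1. The two simulators can be coupled to agree on $N$ calls with probability at least $1-N\,0.9^k$. For large $k$, both chains satisfy (1.5) and (1.6) with singleton cells, $n_0=1$ and $K=4$.

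For the second assertion, add a state $i'$ to each cell $i$ in both chains. From $i'$, with $i<3k$, move to $(i+1)'$ with probability $0.9$, and otherwise move as the original walk does from $i$. Let $(3k)'$ move as $3k$ does. In the modified chain, let the rare move from 0 lead to $1'$ instead of $3k$. The chain then reaches $(3k)'$ with probability at least $0.9^{3k}$. Since $2\cdot0.9^4>1$, the same conclusion follows. This time (1.6) and (1.7) hold with $K=B=30$, and on each cell $P(x,\cdot)$ dominates one tenth of a fixed probability measure.

**Remark 2** Athreya, Doss and Sethuraman also wish to use one simulation for many priors. If $\pi$ is a posterior distribution and $w$ is the density of a new prior with respect to the old one, the new posterior mean of $\phi$ is $\pi(w\phi)/\pi w$. Reweighting an ordinary sample fails when the two posteriors have little overlap. The output of Theorem 2 needs only a local condition on $w$.

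Suppose that $w>0$ varies by a factor of at most $\Gamma$ within each cell, and that $|\phi|\le1$. Normalize so that $\pi w=1$. Then $\|w\|_*\le\Gamma$ and $\|w\phi\|_*\le\Gamma$. The error of the ratio estimate is at most 2, and also at most $|\hat\pi w-1|+|\hat\pi(w\phi)-\pi(w\phi)|$. Applying (1.9) to $w/\Gamma$ and $w\phi/\Gamma$ gives

$$E\Big|\frac{\hat\pi(w\phi)}{\hat\pi w}-\frac{\pi(w\phi)}{\pi w}\Big|\le4\Gamma\eta. \tag{3.1}$$

The same $\hat\pi$ satisfies this bound for each such prior, even if the new posterior is concentrated on cells of exponentially small $\pi$-probability.

**Remark 3** Theorem 1(a) concerns methods that know $P$ only through its simulator. It does not restrict methods that also use formulas for the transition density or for $\pi$. We have not tried to minimize the exponents in (1.8), and in geometric examples $m$ grows exponentially with the dimension. Theorem 2 thus removes the cost of barriers between modes, but not the cost of high dimension. Neither theorem covers chains as slow as Sellke's Cauchy example, described by Athreya, Doss and Sethuraman.
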